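# Faster Maximum Overlap of Convex Polytopes under Translation in Four and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two convex polytopes in $\mathbb{R}^d$, for a constant $d\ge 4$, are given by $n$ halfspaces. One of them is to be translated so as to maximize the volume of their intersection. For any constant $c$, we find an overlap at least $1-2^{-n^c}$ times the maximum in $O(n^{\lfloor d/2\rfloor}\log n)$ time. If the coefficients are rational numbers of at most $n^c$ bits each, we find the exact maximum in the same time. For arbitrary real coefficients, we find the exact maximum in $O(n^{\lfloor d/2\rfloor}\log^d n)$ time. The time bounds refer to the unit-cost real RAM and hold with high probability. The input may be degenerate. The algorithm of Ahn, Cheng and Reinbacher takes $O(n^{\lfloor d/2\rfloor+1}\log^d n)$ time and incurs an arbitrarily small additive error.

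## 1 Introduction

A natural way to compare two shapes is to move one of them until their *overlap*, the volume that they share, is as large as possible. We consider translations of convex polytopes in a fixed dimension $d$. The input consists of $n$ halfspaces, and we write $k=\lfloor d/2\rfloor$. A single input polytope may have $\Theta(n^k)$ faces.

For two convex polygons, de Berg et al. [5] gave an $O(n\log n)$-time algorithm, and Chan and Hair [8] recently achieved linear expected time. Kweon and Zhu [20] can align a constant number $q$ of convex polygons in $O(n\log^{2q-3}n)$ time.

In higher dimensions, the algorithm of Ahn, Brass and Shin [1] takes $O(n^{(d^2+d-3)/2}\log^{d+1}n)$ expected time. Fukuda and Uno [15] come within $\varepsilon$ of the maximum overlap $\mathrm{opt}$ using $O(\log(\mathrm{opt}/\varepsilon))$ evaluations of the overlap and its gradient. Ahn, Cheng and Reinbacher [2] obtained $O(n^{k+1}\log^d n)$ time with high probability, and $O(n\log^{3.5}n)$ time for $d=3$. They perturb the input, which causes an arbitrarily small additive error. They asked whether this error can be avoided and whether the gap to $n^k$ can be closed. Jung, Kang and Ahn [18] later gave an $O(n^{2k})$-time algorithm, with $n$ counting vertices rather than halfspaces.

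Chan and Hair [8] observed that multidimensional parametric search, applied to a parallel convex hull algorithm, gives $O(n\,\mathrm{polylog}\,n)$ time for $d=3$. Their observation suggests $O(n^k\,\mathrm{polylog}\,n)$ time in general. Such a search recurses on the dimension of the space of translations, so the power of the logarithm grows with $d$.

Our main result, Theorem 1, has a single logarithm for every $d\ge4$. For any constant $c$, we compute an overlap of at least $(1-2^{-n^c})\,\mathrm{opt}$ in $O(n^k\log n)$ time. If the coefficients are rationals of at most $n^c$ bits, we compute $\mathrm{opt}$ itself in this time. This is the worst-case cost of constructing $O(\log n)$ intersections, whereas the bound of Fukuda and Uno is $O(n^c)$ evaluations at the same precision.

Combining our subroutines with the usual recursion on the dimension gives the exact maximum for arbitrary real coefficients in $O(n^k\log^d n)$ time (Theorem 2). For $d\ge4$, this removes the error and a factor $n$ from the bound in [2], with no condition on the numbers.

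We work in the real RAM with unit-cost arithmetic. We assume that an algebraic problem of constant size, such as maximizing a polynomial of fixed degree over a simplex, takes $O(1)$ time, and so does drawing a random integer from a polynomial range. The random choices affect only the running time, never the guarantee on the output.

## 2 Preliminaries

*High probability* means probability at least $1-n^{-C}$ for any prescribed constant $C$. We assume that $n$ exceeds a suitable constant, since smaller instances have constant size.

A *region* is the relative interior of a convex polytope with $O(1)$ vertices. A point is a region of dimension zero. Simplices in the space of translations are always regions. A triangulation uses no extra vertices and is given by its simplices of top dimension. A *sign* is one of $-,0,+$. An affine function has constant sign on a simplex unless it is positive at one vertex and negative at another.

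We use the following standard facts in fixed dimension.

- **(F1)** A bounded intersection of $n$ halfspaces in $\mathbb R^d$ has $O(n^k)$ faces and a triangulation of size $O(n^k)$. For $d\geq4$, its vertices can be found in $O(n^k)$ expected time [11].
- **(F2)** A linear program with $O(1)$ variables and $n$ constraints can be solved in $O(n)$ time, deterministically [22] or in expectation by an incremental algorithm [24]. A linear program with $n$ variables in $[0,1]$ and $O(1)$ further constraints can also be solved in $O(n)$ time [23, 25].
- **(F3)** An arrangement of $r$ hyperplanes can be preprocessed in $r^{O(1)}$ time so that the face containing a query point is found in $O(\log r)$ time [12].
- **(F4)** Any $r$ polynomials of constant degree in $O(1)$ variables have $r^{O(1)}$ sign vectors, and a cylindrical algebraic decomposition for them can be built in $r^{O(1)}$ time. Eliminating the quantifiers from a formula of constant size increases the bit length of its integer coefficients by a constant factor [4].
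- **(F5)** Let $U$ be a finite set of vectors with distinct directions that positively span $\mathbb R^d$, and let $W(\beta)=\mathrm{vol}\{x: u\cdot x\le\beta_u \text{ for all } u\in U\}$. On the open convex set where $W>0$, the function $W$ is continuously differentiable and $W^{1/d}$ is concave [3].

We restart a randomized subroutine from (F1) or (F2) whenever it exceeds twice its expected time bound. Then $r$ calls need $O(r+\log n)$ attempts with high probability. We may therefore treat these time bounds as worst-case bounds, at an additional total cost of $O(n^k\log n)$.

The first lemma is the finite form of the $\varepsilon$-net theorem [16]. It follows from a union bound.

**Lemma 1** *Fix $n^{O(1)}$ subsets of a finite set $E$. With high probability, $r$ independent uniform samples from $E$ hit each of these subsets that has at least $|E|(\log^2 n)/r$ elements.*

**Lemma 2 (Megiddo [22])** *Suppose that an oracle reports the sign of any affine function at an unknown point in a space of fixed dimension. The signs of $r\ge2$ given affine functions at that point can be determined with $O(\log r)$ oracle calls and $O(r)$ additional time.*

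**Lemma 3 (Lawrence [21])** *Let $P=\{x:a_i\cdot x\le y_i \text{ for all } i\}$ be a polytope in $\mathbb R^d$ with exactly $d$ tight constraints at every vertex. For the tight set $B$ of a vertex, let $M_B$ be the matrix with rows $a_i$, $i\in B$. Fix a vector $\nu$ and write $\nu=\sum_{i\in B}\gamma_{B,i}a_i$. If no $\gamma_{B,i}$ is zero, then $\mathrm{vol}(P)=\sum_B\Psi_B(y)$, where*
$$\Psi_B(y)=\frac{(\nu\cdot M_B^{-1}y_B)^d}{d!\,|\det M_B|\prod_{i\in B}\gamma_{B,i}}.$$

We take $\nu=(1,s,\dots,s^{d-1})$ for a random integer $s$ from a large polynomial range. Only $O(n^{d-1})$ values of $s$ can produce a zero denominator. If we meet one, we start again.

**Lemma 4 (Forster [14])** *Let $v_1,\dots,v_s\in\mathbb R^{d+1}$, where $s\ge d+1$ and any $d+1$ of the vectors are linearly independent. There is an invertible matrix $G$ such that $\sum_i (y\cdot Gv_i)^2/\|Gv_i\|^2=s/(d+1)$ for every unit vector $y$.*

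## 3 Overview

The input polytopes are $P_j=\{x:a_i\cdot x\le b_i \text{ for } i\in I_j\}$, where $I_1$ and $I_2$ partition $\{1,\dots,n\}$. Both are bounded and have nonempty interior. We scale the constraints so that $\|a_i\|_\infty=1$. Among the constraints of one polytope with the same normal, we keep only the strongest. We use the following notation.

- $b_i(\alpha)=b_i+a_i\cdot\alpha$ for $i\in I_1$, and $b_i(\alpha)=b_i$ for $i\in I_2$.
- $Q_\alpha=(P_1+\alpha)\cap P_2=\{x:a_i\cdot x\le b_i(\alpha)\text{ for all }i\}$, and $V(\alpha)=\mathrm{vol}(Q_\alpha)$.
- $D=\{\alpha:Q_\alpha\ne\emptyset\}$ is the Minkowski sum of $P_2$ and $-P_1$.
- $U$ is the set of distinct normals, and $\beta_u(\alpha)=\min\{b_i(\alpha):a_i=u\}$. Thus $V(\alpha)=W(\beta(\alpha))$.
- Where $V(\alpha)>0$, we put $A_u(\alpha)=(\partial W/\partial\beta_u)(\beta(\alpha))$. This function is nonnegative and continuous.

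The function $V$ is continuous, and $V^{1/d}$ is concave on $D$ by the Brunn–Minkowski inequality.

A *solution* for a region $X$ is a point $w$ that maximizes $V$ over the closure of $X$, together with $V(w)$ and, if $V(w)>0$, the numbers $A_u(w)$. A *cut* for $X$ is an affine function $\ell$ such that
$$\ell\le0\text{ on }X,\qquad\text{and}\qquad V(\alpha)\le V(w)\text{ whenever }\ell(\alpha)\le0 .$$
A *probe* of $X$ computes a solution and a cut.

The function $V$ is piecewise polynomial, and its pieces are separated by $O(n^{2k})$ hyperplanes. Like Ahn, Cheng and Reinbacher [2], we use random sampling to find simplices crossed by few of these hyperplanes, and then enumerate the combinatorial changes inside such a simplex. We use a larger sample, which is stored implicitly, and a faster enumeration. A probe of a region crossed by few hyperplanes then takes $O(n^k)$ time.

The main difficulty is to finish with $O(\log n)$ probes. A cut through a central point eliminates a constant fraction of any set of candidate points. Our candidates are cells, however, and a cut may slice all of them and eliminate none.

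We therefore subdivide the simplices by a geometric grid in barycentric coordinates. Every affine function that keeps its sign on a simplex is nearly constant, in the multiplicative sense, on each grid cell. Given a set of grid cells, we probe a slightly enlarged random weighted average of them. The weights come from Lemma 4 and force the cut to eliminate a constant fraction of the cells *entirely*. The randomness ensures that few hyperplanes cross the probed region.

Forster's lemma has been used before for point location by linear queries [17, 19] and for finding deep points [26]. Here we need a deep region that is also cheap to probe.

There are too many grid cells to list. We arrange them in a tree of constant depth and process random samples at every level, in the spirit of Clarkson's linear programming algorithm [10]. The grid omits only a layer of exponentially small volume along the boundary of each simplex. This layer is the sole source of error.

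## 4 Algorithm

Let $N=\lceil n^\delta\rceil$. Every exponent in an expression $N^{O(1)}$ below depends on $d$ alone. We fix $\delta=\delta(d)>0$ so small that all these expressions are at most $\sqrt n$.

**Formulas.** We handle degeneracy symbolically [13]. Let $\zeta$ be a positive infinitesimal, and add $\zeta^{i+1}$ to the right-hand side of constraint $i$. This gives polytopes $P_1^\zeta$, $P_2^\zeta$ and $Q_\alpha^\zeta$, in which the constraints tight at any point have independent normals. The subroutines that we run on perturbed data are those of [11, 24] and Appendix A.1. They only test signs of constant-degree polynomials in $O(1)$ input numbers, so each test still takes $O(1)$ time.

A *basis* is a set $B$ of $d$ indices with independent normals. Let $x_B(\alpha)$ be the point where its perturbed constraints are tight, and let $\mathcal B(\alpha)$ be the set of bases with $x_B(\alpha)\in Q_\alpha^\zeta$. The *formula at $\alpha$* consists of the real polynomials
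$$\varphi(\cdot)=\sum_{B\in\mathcal B(\alpha)}\Psi_B(b(\cdot)),\qquad \varphi_u(\cdot)=\sum_{B\in\mathcal B(\alpha)}\ \sum_{i\in B,\ a_i=u}(\partial_i\Psi_B)(b(\cdot))\quad(u\in U).$$
Lemma 3 applies with the same bases in a neighborhood of the perturbed right-hand sides, so we may differentiate it there. Letting $\zeta$ tend to zero and using (F5), we get
$$V(\alpha)=\varphi(\alpha),\qquad\text{and}\qquad A_u(\alpha)=\varphi_u(\alpha)\ \text{ if }V(\alpha)>0. \tag{1}$$
The perturbation thus introduces no error.

**Pairs.** For a set $J$ of $d+1$ indices, let $h_J(\alpha)$ be the determinant with rows $(a_i,b_i(\alpha))$, $i\in J$. It is affine in $\alpha$. If $J=B\cup\{i\}$ for a basis $B$, the slack of the perturbed constraint $i$ at $x_B(\alpha)$ is
$$\pm\Big(h_J(\alpha)+\sum_{l\in J}c_l\zeta^{l+1}\Big)\Big/\det M_B, \tag{2}$$
where the $c_l$ are real constants and $c_i\ne0$. For real $\alpha$, the sign of $h_J(\alpha)$ therefore determines the sign of this slack.

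We identify each vertex of $P_1^\zeta$ and $P_2^\zeta$ with its tight set. We pad the two vertex lists by repetition to a common length $m$ with $n^k\le m=O(n^k)$. A *pair* $(f,g)$ consists of one entry from each list. It *crosses* a region $X$ if some $h_J$ with $J\subseteq f\cup g$ does not have constant sign on $X$. Put $\mu_0=\lceil m/N^2\rceil$.

**The tree.** We may assume that $c$ is a positive integer. Put $\tau=2^{-n^{c+1}}$ and $\eta=n^{-c_1}$, where $c_1$ is a large integer constant. The nodes of the tree are $d$-dimensional regions, generated only when needed. The root is a simplex $\sigma_0\supseteq D$ with $\mathrm{vol}(\sigma_0)=O(\mathrm{vol}(D))$, computed in Appendix A.2.

Down to a constant depth $t_1$, the nodes are simplices. The $O(N^d)$ children of a node triangulate it, and are produced by the procedure Refine of Section 4.2. With high probability, fewer than $\mu_0$ pairs cross a simplex at depth $t_1$.

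Let $\sigma$ be a simplex at depth $t_1$, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. For an integer vector $z$ and a positive integer $r$, define
$$Z(z,r)=\{\alpha\in\sigma:(1+\eta)^{-z_j-r}<\lambda_j(\alpha)<(1+\eta)^{-z_j}\text{ for }0\le j\le d\}.$$
Choose a constant $t_2$ such that $T=N^{t_2}$ satisfies $(1+\eta)^{-T}\le\tau/(d^2+d)$. The only child of $\sigma$ is $Z(0,T)$. A layer $\{\lambda_j\le\rho\}$ has at most a fraction $d\rho$ of the volume of $\sigma$, so this child misses at most a fraction $\tau$.

For $r>1$, the children of $Z(z,r)$ are the nonempty sets $Z(z+(r/N)z',\,r/N)$ with $z'\in\{0,\dots,N-1\}^{d+1}$. The sets with $r=1$ are the *leaves*, at the constant depth $t=t_1+1+t_2$. Each power that we need is computed by repeated squaring in $O(\log n)$ time.

Suppose that an affine function $h$ has constant sign on $\sigma$. Then $h$ is a linear combination of the $\lambda_j$ whose coefficients are all nonnegative or all nonpositive. Hence, for every leaf $Z$ below $\sigma$,
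$$|h(p')-h(p)|\le\eta\,|h(p)|\qquad\text{for all }p,p'\text{ in the closure of }Z. \tag{3}$$

**The main procedure.** We maintain the best solution found so far and an open convex set $Y$, initially $\sigma_0$. After each probe, we intersect $Y$ with $\{\ell>0\}$ for the cut $\ell$ obtained. So no point of $\sigma_0\setminus Y$ beats the best solution.

Put $\tau_i=n^{t-i}\tau$. The procedure Clear in Figure 1 receives a set $\mathcal Z$ of at most $N$ nodes at depth $i$. We call Clear$(\{\sigma_0\},0)$ and report the best solution.

> **Clear**$(\mathcal Z,i)$  /\* ensure $\mathrm{vol}(Y\cap Z)\le\tau_i\,\mathrm{vol}(Z)$ for all $Z\in\mathcal Z$ \*/
>
> 1. If $i=t$, repeat the following until no leaf in $\mathcal Z$ meets $Y$, and return: apply Lemma 11 to the leaves in $\mathcal Z$ that meet $Y$, probe the resulting region, and update $Y$.
> 2. Generate the children of the nodes in $\mathcal Z$.
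> 3. Call a child $Z$ *large* if $\mathrm{vol}(Y\cap Z)>\frac12\tau_i\,\mathrm{vol}(Z)$. Return if no child is large.
> 4. Draw $N$ large children independently and uniformly. Call Clear on the set drawn, with depth $i+1$. Go to step 3.

*Figure 1: Pseudocode of Clear.*

### 4.1 How a probe works

We first turn solutions into cuts, and then use cuts to search a region.

**Lemma 5** *Given a solution for a region $X$, a cut for $X$ can be computed in $O(n)$ time.*

*Proof.* Let $w$ be the maximizer, and suppose first that $V(w)=0$. Maximize $s$ subject to $a_i\cdot x+s\le b_i(\alpha)$ for all $i$, with $\alpha$ in the closure of $X$. The optimum is at most zero. The dual solution gives $y_i\ge0$ with $\sum y_i=1$ and $\sum y_ia_i=0$, such that $\ell(\alpha)=\sum y_ib_i(\alpha)$ is nonpositive on $X$. If $V(\alpha)>0$, an interior point of $Q_\alpha$ shows that $\ell(\alpha)>0$. So $\ell$ is a cut.

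Now suppose that $V(w)>0$. The supergradients of the concave function $\beta_u$ at $w$ are the vectors $\theta_uu$ with $\theta_u\in\Theta_u$. Here $\Theta_u$ is $\{1\}$, $\{0\}$ or $[0,1]$, according to whether the minimum defining $\beta_u(w)$ is attained in $I_1$ only, in $I_2$ only, or in both. For $\theta\in\prod_u\Theta_u$, let $g_\theta=\sum_u\theta_uA_u(w)u$.

By the chain rule, the one-sided derivative of $V$ at $w$ in direction $y$ is $\min_\theta g_\theta\cdot y$. It is nonpositive for $y=\alpha-w$ with $\alpha$ in the closure of $X$. By the minimax theorem, a single $\theta$ makes $\ell(\alpha)=g_\theta\cdot(\alpha-w)$ nonpositive at all vertices of $X$. We find such a $\theta$ by (F2). Whenever $V(\alpha)>0$, the concavity of $W^{1/d}$ and of the $\beta_u$ gives
$$V(\alpha)^{1/d}\le V(w)^{1/d}+\tfrac1dV(w)^{1/d-1}\ell(\alpha).$$
So $\ell$ is a cut. ◻

**Lemma 6** *Let $X$ be a region of dimension $j\ge1$, and let $L$ be a list of $n^{O(1)}$ affine functions. Using solutions for $O(\log n)$ regions of dimension $j-1$ in $X$, and $O(|L|+n\log n)$ additional time, we can compute an intersection $X'$ of $X$ with $O(\log n)$ open halfspaces, possibly empty, such that:*

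(i) *every function in $L$ has constant sign on $X'$;*

(ii) *no point of $X\setminus X'$ beats the best of the solutions used.*

*Proof.* Start with $X'=X$ and run the algorithm of Lemma 2 in the affine hull of $X$. Suppose that it asks for the sign of $h$. If this sign is constant on $X$, report it. Otherwise, obtain a solution and a cut $\ell$ for $X\cap\{h=0\}$, and replace $X'$ by $X'\cap\{\ell>0\}$. Stop if $X'$ is empty. If it is not, it is convex and avoids $\{h=0\}$, so $h$ has constant sign on it, and we report this sign.

All answers are correct for every point of the final $X'$, which proves (i). Part (ii) follows from the definition of a cut. ◻

In Appendix A.1, we preprocess $P_1^\zeta$ and $P_2^\zeta$ once, in $O(n^k)$ time, so that a ray can be shot from inside either polytope in $O(N)$ time. The next lemma uses ray shooting only for the vertices that change.

**Lemma 7** *Let $\sigma$ be a simplex crossed by at most $\mu$ pairs. In $O(n^k+\mu N)$ time, we can compute a list $L$ of $O(\mu)$ affine functions whose signs at $\alpha\in\sigma$ determine the formula at $\alpha$. Afterwards, the formula at any $\alpha\in\sigma$ can be computed in $O(n+\mu)$ time.*

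*Proof.* Let $j=\dim\sigma$, and let $\sigma^\zeta$ be the closed simplex on which all barycentric coordinates of $\sigma$ are at least $\zeta$. Consider the polytope
$$K=\{(x,\alpha):\alpha\in\sigma^\zeta,\ x\in Q_\alpha^\zeta\}.$$
The constraints tight at a point of $K$ have independent gradients. Indeed, the gradients are real, and a real dependence yields an equation $r_0+r_1\zeta+\sum y_i\zeta^{i+1}=0$ with real coefficients, where $y_i$ is the multiplier of constraint $i$. So all $y_i$ vanish. The remaining tight constraints, at most $j$ of those defining $\sigma^\zeta$, are independent. Hence $K$ is empty or a simple polytope of dimension $d+j$.

Call a vertex $(x,\alpha)$ of $K$ a *corner vertex* if $\alpha$ is a vertex of $\sigma^\zeta$, and an *event vertex* otherwise.

*Counting the event vertices.* At an event vertex $(x,\alpha)$, at least $d+1$ indices are tight, and their normals span $\mathbb R^d$. Since $x-\alpha\in P_1^\zeta$ and $x\in P_2^\zeta$, all tight indices lie in $f\cup g$ for some pair $(f,g)$. Choose a basis $B$ and another index $i$ among them. Then (2) vanishes for $J=B\cup\{i\}$.

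This is impossible if $h_J$ is zero on $\sigma$, because $c_i\neq0$. It is also impossible if $h_J$ has a constant nonzero sign on $\sigma$, because $|h_J|$ is then at least a positive real multiple of $\zeta$ on $\sigma^\zeta$. So $(f,g)$ crosses $\sigma$. A vertex is determined by its tight constraints, so each pair accounts for $O(1)$ event vertices. There are $O(\mu)$ in total.

*Stable and unstable bases.* For a basis $B$, let $K_B$ be the face of $K$ on which $B$ is tight. If nonempty, it is the graph of $x_B$ over a $j$-dimensional polytope in $\sigma^\zeta$. Call $B$ *stable* if this polytope is $\sigma^\zeta$, and *unstable* if it is a nonempty proper subset. A nonempty $K_B$ has an event vertex exactly when $B$ is unstable. So there are $O(\mu)$ unstable bases.

*Finding the event vertices.* Compute the corner vertices by applying (F1) at each vertex of $\sigma^\zeta$, and radix sort their bases. The stable bases are those that occur $j+1$ times. This takes $O(n^k)$ time.

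Search the graph of $K$ from the corner vertices with unstable bases, continuing through event vertices only. If $K$ has no corner vertex, start from a vertex found by linear programming, if there is one.

The search reaches every event vertex. This is clear if there is no corner vertex. Otherwise, take a shortest path from the event vertex to the set of corner vertices, and let $B$ be the basis at its end. The last edge changes $\alpha$, so it releases a constraint of $\sigma^\zeta$ and lies in $K_B$. Thus $K_B$ has an event vertex, and $B$ is unstable.

To follow an edge, we shoot the ray traced by $x-\alpha$ in $P_1^\zeta$ and the ray traced by $x$ in $P_2^\zeta$, and test the facets of $\sigma^\zeta$. With a search tree for the visited vertices, the search takes $O(\mu N)$ time.

*Computing formulas.* For an unstable basis $B$, let $I_B$ contain the indices outside $B$ that are tight at some vertex of $K_B$. These sets can be read off from the event vertices and have total size $O(\mu)$. The other indices are tight nowhere on $K_B$ and are redundant for it. So, for $\alpha\in\sigma$, we have $B\in\mathcal B(\alpha)$ exactly when $x_B(\alpha)$ satisfies the constraints in $I_B$.

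By (2), we can let $L$ consist of the functions $h_{B\cup\{i\}}$ with $i\in I_B$. We sum the contributions of the stable bases once. For a given $\alpha$, we add those of the unstable bases in $\mathcal B(\alpha)$. ◻

**Lemma 8** *A region crossed by at most $\mu$ pairs can be probed in $O(n^k+\mu N)$ time.*

*Proof.* Triangulate the region and apply Lemma 7 to each of the $O(1)$ simplices $\sigma$. We find a solution for a region $X\subseteq\sigma$ by recursion on its dimension. For a point, use (1). Otherwise, apply Lemma 6 to $X$ and $L$.

If $X'\ne\emptyset$, one formula holds throughout $X'$. By continuity, (1) extends with this formula to the closure of $X'$. Triangulate $X'$ into $\log^{O(1)}n$ simplices and maximize $\varphi$ on the closure of each. The best of these maxima and the recursive solutions is a solution for $X$.

The recursion takes $O((n+\mu)\log^dn)$ time for $X=\sigma$. We take the best solution over all $\sigma$ and apply Lemma 5. ◻

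### 4.2 How Refine works

View the pairs as the entries of an $m\times m$ array. Let $m'=\lfloor m/\sqrt n\rfloor$. Assign each row independently and uniformly to one of $m'$ *blocks*. For each block, draw $N^3$ columns independently and uniformly, and take all entries in the rows of the block and these columns. Do the same with rows and columns exchanged.

Let $S$ be the resulting multiset of $2mN^3$ pairs. It is generated once, in this implicit form, in $O(m)$ time.

The pairs crossing a simplex are determined by the signs of all $h_J$ at its vertices. So only $n^{O(1)}$ different sets of crossing pairs occur.

**Lemma 9** *With high probability, every simplex crossed by at least $\mu_0$ pairs is crossed by a member of $S$.*

*Proof.* It suffices to show that $S$ misses a fixed set $\Gamma$ of $\mu_0$ pairs with probability $n^{-\omega(1)}$.

Call a row or column *heavy* if it contains more than $m'$ elements of $\Gamma$. There are at most $\mu_0/m'\le\sqrt n$ heavy rows, and likewise for columns. So at most $n\le\mu_0/3$ elements of $\Gamma$ have both a heavy row and a heavy column. By symmetry, we may assume that at least $\mu_0/3$ elements lie in columns that are not heavy.

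In such a column, at most $m'$ elements of $\Gamma$ are distributed independently among $m'$ blocks. With probability $1-n^{-\omega(1)}$, no block receives more than $\log^2n$ elements from any one such column. In that case, at least $z=\mu_0/(3\log^2n)$ combinations of a block and a column contain an element of $\Gamma$. The columns drawn miss all these combinations with probability at most $\exp(-N^3z/m)\le\exp(-N/(3\log^2n))$. ◻

Refine receives at most $N$ simplices, of any dimension. For each simplex $\sigma$, it draws $N$ independent uniform samples $(f,g)$ from the members of $S$ that cross $\sigma$. It then triangulates the arrangement formed in $\sigma$ by the functions $h_J$, $J\subseteq f\cup g$, that change sign on $\sigma$. The resulting $O(N^d)$ simplices are the children of $\sigma$. If no member of $S$ crosses $\sigma$, its only child is $\sigma$ itself.

**Lemma 10** *Refine runs in $O(n^k\log n)$ time. There is a constant $t_1=t_1(d)$ such that, with high probability, a simplex obtained by $t_1$ successive refinements is crossed by fewer than $\mu_0$ pairs.*

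*Proof.* No sampled pair crosses a child. By Lemma 1, each child is crossed by at most a fraction $N^{-1/2}$ of the members of $S$ that cross its parent. Choose $t_1$ with $N^{t_1/2}>|S|$ and apply Lemma 9.

It remains to draw the samples without listing $S$. In the determinant $h_J(\alpha)$, subtract from the last column the combination of the first $d$ columns with coefficient vector $\alpha$. The rows from $I_1$ become $(a_i,b_i)$, and those from $I_2$ become $(a_i,b_i-a_i\cdot\alpha)$.

Let $\pi(f)\in\mathbb R^{O(1)}$ list all minors of the matrix with rows $(a_i,b_i)$, $i\in f$. Fix $g$, $\alpha$, and the positions that $J$ occupies in the ordered sets $f$ and $g$. By Laplace expansion, $h_J(\alpha)$ is then a linear form in $\pi(f)$.

For one block of rows, its $N^3$ columns and the vertices of the given simplices yield $O(N^4)$ such forms. Preprocess their arrangement by (F3), and group the rows $f$ of the block by the face containing $\pi(f)$. For a given column and simplex, either all rows of a group give crossing pairs or none does. So we test one row per group. Blocks of columns are treated symmetrically.

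The total time is $O(m\log n)+m'N^{O(1)}=O(n^k\log n)$. For each simplex, the crossing members of $S$ are now listed as products of a group with a single row or column. We sample from this list using prefix sums. ◻

### 4.3 The choice of the probed region

Let $\kappa=(2d+2)^{-3/2}$. The following lemma replaces the recursion on the dimension.

**Lemma 11** *Given leaves $Z_1,\dots,Z_s$ with $1\le s\le N$, we can choose a region $X$ in $N^{O(1)}$ time such that:*

(i) *every affine function that is nonpositive on $X$ is nonpositive on at least $\kappa s/4$ of the leaves;*

(ii) *with high probability, at most $N\mu_0$ pairs cross $X$.*

*Proof.* If $s\le d$, take $X=Z_1$. Otherwise, Appendix A.3 derives from Lemma 4 points $p_i\in Z_i$ and weights $\omega_i>0$ such that
$$\sum_i\omega_i|\ell(p_i)|\ \ge\ \kappa s\max_i\omega_i|\ell(p_i)|\qquad\text{for every affine function }\ell. \tag{4}$$
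Consider the vectors $\omega_i(v-p_i)$, where $1\le i\le s$ and $v$ is a vertex of $Z_i$. They span $\mathbb R^d$. Choose $e_1,\dots,e_d$ among them with the largest absolute determinant. By Cramer's rule, each of the vectors has coordinates in $[-1,1]$ in this basis.

Draw $\xi_1,\dots,\xi_s$ independently and uniformly from $\{1+\eta,1+2\eta,\dots,2\}$. Put $\Lambda=\sum_i\xi_i\omega_i$, and define the parallelotope
$$X=\Big\{\frac1\Lambda\Big(\sum_i\xi_i\omega_ip_i+4s\sum_jr_je_j\Big):\ |r_1|,\dots,|r_d|<1\Big\}.$$

Consider (i). Let $\ell\le0$ on $X$, and let $\ell'$ be its linear part. Put
$$E=\sum_j|\ell'(e_j)|,\qquad x_i=\omega_i\ell(p_i),\qquad M=\max_i|x_i|.$$
Taking the supremum of $\ell$ over $X$ gives $\sum_i\xi_ix_i\le-4sE$. By the choice of the $e_j$, we have $\omega_i\ell\le x_i+E$ on $Z_i$. So $\ell\le0$ on $Z_i$ for every $i$ in the set $R=\{i:x_i\le-E\}$.

If $M=0$, then $E=0$ and $R$ contains all indices. Otherwise, note that a negative $x_i$ with $i\notin R$ satisfies $|x_i|<E$. By (4),
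$$\kappa sM\le\sum_i\xi_i|x_i|=\sum_i\xi_ix_i+2\sum_{x_i<0}\xi_i|x_i|\le-4sE+4(|R|M+sE)=4|R|M.$$
Hence $|R|\ge\kappa s/4$.

Consider (ii). Let $h$ be a function $h_J$ that has constant sign on each of the depth-$t_1$ ancestors of $Z_1,\dots,Z_s$. The signs on different ancestors may differ. Put $M_h=\max_i\omega_i|h(p_i)|$. By (3), the linear part of $h$ is at most $\eta M_h$ in absolute value at every $e_j$. Therefore
$$\Big|\Lambda h(\alpha)-\sum_i\xi_i\omega_ih(p_i)\Big|\le4sd\,\eta M_h\qquad\text{for all }\alpha\in X.$$
If $M_h=0$, then $h$ vanishes on $X$. Otherwise, $h$ has constant sign on $X$ unless $|\sum_i\xi_i\omega_ih(p_i)|\le4sd\,\eta M_h$. Fix all $\xi_i$ except one whose index attains $M_h$. The last inequality confines this variable to an interval of length $8sd\eta$, so it holds with probability at most $(8sd+1)\eta$.

There are at most $n^{d+1}$ functions $h_J$, and $\eta=n^{-c_1}$. For large $c_1$, it follows with high probability that every pair crossing $X$ crosses one of the ancestors. By Lemma 10, there are at most $N\mu_0$ such pairs. ◻

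### 4.4 How Clear works

When Clear$(\mathcal Z,i)$ returns, every $Z\in\mathcal Z$ satisfies
$$\mathrm{vol}(Y\cap Z)\le\tau_i\,\mathrm{vol}(Z). \tag{5}$$
This is immediate for $i=t$. For $i<t$, no child is large, and the children of a node are disjoint and miss at most a fraction $\tau\le\tau_i/2$ of its volume. The procedure always terminates, because the children drawn in step 4 are no longer large afterwards.

**Lemma 12** *With high probability, Clear$(\{\sigma_0\},0)$ makes $O(\log n)$ probes and takes $O(n^k\log n)$ time.*

*Proof.* By Lemma 11(i), a call at depth $t$ makes $O(\log n)$ probes. To bound the number of calls, imagine that we abort the execution if it exceeds $\log^2n$ probes. Until then, $Y$ has a triangulation with at most $q=O(\log^{2d}n)$ simplices.

Consider one completed execution of step 4, and let $\mathcal C$ be the set of large children at its start. For a $d$-simplex $\Delta$, put
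$$\mathcal C_\Delta=\{Z\in\mathcal C:\mathrm{vol}(\Delta\cap Z)>\tau_{i+1}\mathrm{vol}(Z)\}.$$
For each $Z$, this is a semialgebraic condition of constant complexity on the vertices of $\Delta$. By (F4), there are $n^{O(1)}$ different sets $\mathcal C_\Delta$. This family is fixed before the sample is drawn.

After the recursive call, let $\Delta$ be a simplex in the triangulation of the new $Y$. By (5), no child drawn belongs to $\mathcal C_\Delta$. Lemma 1 gives $|\mathcal C_\Delta|\le|\mathcal C|(\log^2n)/N$. A child that is still large belongs to $\mathcal C_\Delta$ for one of these simplices, because $\tau_i/(2q)\ge\tau_{i+1}$. So the number of large children drops by a factor of at least $N/(q\log^2n)\ge\sqrt N$.

A call generates $O(N^{d+2})$ children, so it starts step 4 at most $2d+5$ times. The depth is constant. Hence there are $O(1)$ calls and $O(\log n)$ probes in total, and the execution is never aborted.

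By Lemmas 8 and 11(ii), a probe takes $O(n^k+N^2\mu_0)=O(n^k)$ time. The $O(1)$ calls of Refine take $O(n^k\log n)$ time. Each set $Y\cap Z$ is defined by $O(\log n)$ halfspaces, so all remaining work takes $N^{O(1)}$ time. ◻

**Lemma 13** *The reported translation has overlap at least $(1-2^{-n^c})\,\mathrm{opt}$.*

*Proof.* Let $\varepsilon=2^{-n^c}$, and let $\alpha^*$ be an optimal translation. Since $V^{1/d}$ is concave and nonnegative on $D$, every point of $D'=\alpha^*+(\varepsilon/d)(D-\alpha^*)$ has overlap at least $(1-\varepsilon/d)^d\mathrm{opt}\ge(1-\varepsilon)\mathrm{opt}$. If the lemma fails, then $D'\subseteq Y$, and (5) gives
$$(\varepsilon/d)^d\,\mathrm{vol}(D)\le\tau_0\,\mathrm{vol}(\sigma_0)=O\big(n^t2^{-n^{c+1}}\big)\,\mathrm{vol}(D).$$
This is false for large $n$. ◻

**Lemma 14** *If the input coefficients are rationals of at most $n^c$ bits, an optimal translation can be found in $O(n^k\log n)$ time with high probability.*

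*Proof.* Run the algorithm with $c+k+1$ in place of $c$, and let $\tilde\alpha$ be its output. Its overlap is positive, so $\tilde\alpha\in\sigma_0$. Starting from $\sigma_0$, call Refine $t_1$ times, each time moving to a child whose closure contains $\tilde\alpha$. Probe the final simplex $\sigma$. This takes $O(n^k\log n)$ time and gives a translation with overlap $v\ge V(\tilde\alpha)$. We claim that $v=\mathrm{opt}$.

The vertices of $\sigma_0$ have $O(n^c)$ bits. Each vertex of a child is an intersection of hyperplanes $\{h_J=0\}$ and facet hyperplanes of its parent. As $t_1$ depends only on $d$, the vertices of $\sigma$ also have $O(n^c)$ bits.

Triangulate the arrangement of all $h_J$ inside $\sigma$, for the analysis only. By (2), the formula is fixed on each simplex. The coefficients of its polynomial $\varphi$ are sums of $O(n^k)$ rationals of $O(n^c)$ bits each. So $v$ is the maximum of a polynomial of degree at most $d$ over a closed simplex, with all data of $O(n^{c+k})$ bits.

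By quantifier elimination (F4), $v$ is a root of a nonzero integer polynomial of constant degree with $O(n^{c+k})$-bit coefficients. The same holds for $\mathrm{opt}$, by the same argument in $\sigma_0$. The root separation bound [4], applied to the product of the two polynomials, shows that either $v=\mathrm{opt}$ or $\mathrm{opt}-v\ge2^{-O(n^{c+k})}$.

Since $\mathrm{opt}\le2^{O(n^c)}$, Lemma 13 gives $\mathrm{opt}-v\le2^{O(n^c)-n^{c+k+1}}$. This excludes the second case. ◻

The preprocessing takes $O(n^k)$ time. Lemmas 12, 13 and 14 now give our main result.

**Theorem 1** *Let $d\ge4$ and $c\ge1$ be constants, and let two convex polytopes in $\mathbb R^d$ be given by $n$ halfspaces with real coefficients. On the real RAM, a translation whose overlap is at least $1-2^{-n^c}$ times the maximum can be computed in $O(n^{\lfloor d/2\rfloor}\log n)$ time with high probability. If the coefficients are rationals of at most $n^c$ bits each, a translation of maximum overlap can be computed within the same bound.*

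## 5 An exact algorithm for real input

For arbitrary real coefficients, the optimum may lie in a layer that the grid omits, and no separation bound is available. We then dispense with the grid and recurse on the dimension.

We compute a solution for a region $X$ of dimension $j$ as follows. If $j=0$, no pair crosses $X$, and we probe it in $O(n^k)$ time. Otherwise, we triangulate $X$ and treat each of its $O(1)$ simplices $\sigma$ by repeating the following steps $t_1$ times.

1. Call Refine on $\sigma$. Let $L$ contain, for each facet of each child, an affine function defining that facet within the affine hull of $\sigma$.
2. Apply Lemma 6 to $\sigma$ and $L$, computing the required solutions recursively. If the resulting set $X'$ is empty, we are finished with this simplex.
3. Otherwise, $X'$ is relatively open in $\sigma$, so it meets a child. By Lemma 6(i), it lies in that child. Replace $\sigma$ by this child.

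If all $t_1$ rounds are completed, we probe the remaining simplex. This takes $O(n^k)$ time by Lemmas 8 and 10. By Lemma 6(ii) and the continuity of $V$, the best solution encountered is a solution for $X$.

The running time satisfies
$$T(0)=O(n^k),\qquad T(j)=O(\log n)\,T(j-1)+O(n^k\log n).$$
Hence $T(j)=O(n^k\log^jn)$. There are only $\log^{O(1)}n$ calls, so all the high-probability events hold simultaneously. We apply the procedure to $X=\sigma_0$.

**Theorem 2** *Let $d\ge4$ be a constant, and let two convex polytopes in $\mathbb R^d$ be given by $n$ halfspaces with real coefficients. On the real RAM, a translation of maximum overlap can be computed in $O(n^{\lfloor d/2\rfloor}\log^dn)$ time with high probability.*

## 6 Discussion

For $d\ge4$, Theorem 2 removes the additive error of [2], and Theorem 1 comes within one logarithmic factor of the worst-case size of an input polytope. We have not obtained the single logarithm together with exactness for arbitrary real input. The obstacle is that a grid of polynomial size covers only polynomially many binary orders of magnitude in each barycentric coordinate.

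Our proofs use $k\ge2$, for example in (F1) and in the ray shooting structure, so they do not cover $d=3$. We also claim no lower bound, since an algorithm need not construct any of the polytopes.

## APPENDIX

## A Auxiliary constructions

### A.1 Ray shooting

We combine Clarkson's recursive sampling structure [9] with the grouping technique used by Chan [7]. We include the construction to show that it works with the symbolic perturbation.

**Lemma 15** *With high probability, $P_j^\zeta$ can be preprocessed in $O(n^k)$ time so that, for a ray starting in it, the exit point and a constraint that stops the ray can be found in $O(N)$ time.*

*Proof.* Let $r=\lceil n^\gamma\rceil$ for a small constant $\gamma>0$. Fix a box that contains $P_j^\zeta$ in its interior. For a subset $H$ of the halfspaces, we build a structure as follows.

If $|H|\le r$, store $H$. Otherwise, draw $r$ halfspaces from $H$, and triangulate their intersection with the box into $O(r^k)$ closed simplices. For each simplex, list the halfspaces of $H$ that exclude one of its vertices, and recurse on this list.

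By Lemma 1, each list has size $O(|H|(\log^2n)/r)$, so the depth is constant. At depth $i$, there are $O(r^{ki})$ lists of size at most $|H|r^{-i}\log^{O(1)}n$. Processing a list takes $r^{O(1)}$ times its size. Nonempty lists occur only while $r^i\le|H|\log^{O(1)}n$. So the construction takes $r^{O(1)}|H|^k$ time, where the exponent of $r$ depends only on $d$.

For a query, find the point $y$ where the ray leaves the triangulated polytope, and a simplex containing $y$, by exhaustive search. Any halfspace that the ray leaves before $y$ excludes $y$, so it appears in the list of this simplex. Recurse on that list and return the earlier of the two exits. This takes $O(r^k)$ time.

Finally, split the halfspaces of $P_j^\zeta$ into $q$ groups of size $O(n/q)$, and build one structure per group. The construction time is $r^{O(1)}n^k/q^{k-1}$. Since $k\ge2$, this is $O(n^k)$ for a suitable $q=r^{O(1)}$. A query takes $O(qr^k)$ time, which is $O(N)$ for small $\gamma$. Each test involves only the ray and $O(1)$ halfspaces. ◻

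### A.2 The root simplex

The following construction is in the manner of Betke and Henk [6].

**Lemma 16** *A simplex $\sigma_0\supseteq D$ with $\mathrm{vol}(\sigma_0)=O(\mathrm{vol}(D))$ can be found in $O(n)$ time. For rational input of at most $n^c$ bits per coefficient, its vertices have $O(n^c)$ bits.*

*Proof.* For $j=1,\dots,d$, choose a nonzero vector $y_j$ orthogonal to $e_1,\dots,e_{j-1}$ by Gaussian elimination. By linear programming in $P_1$ and $P_2$, find a maximizer and a minimizer of $y_j\cdot\alpha$ over $D$, each a difference of two vertices. Let $e_j$ be the maximizer minus the minimizer.

The matrix $(y_j\cdot e_i)$ is triangular with positive diagonal. Hence the $d$ supporting slabs of $D$ with normals $y_j$ intersect in a parallelotope of volume
$$\frac{\prod_j y_j\cdot e_j}{|\det(y_1,\dots,y_d)|}=|\det(e_1,\dots,e_d)|.$$
The set $D$ contains the Minkowski average of the $d$ segments joining the minimizers to the maximizers. This average has volume $d^{-d}|\det(e_1,\dots,e_d)|$.

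Take an affine map from the unit cube onto the parallelotope, and let $\sigma_0$ be the image of a fixed rational open simplex containing the cube. The bit bound holds because the output is obtained from input coefficients by $O(1)$ arithmetic operations. ◻

### A.3 The weights

**Lemma 17** *Given leaves $Z_1,\dots,Z_s$ with $s\ge d+1$, points $p_i\in Z_i$ and weights $\omega_i>0$ satisfying (4) can be computed in $s^{O(1)}$ time.*

*Proof.* Choose the points one at a time so that any $d+1$ of them are affinely independent. The leaf $Z_i$ is open and so contains an affine copy of an arc of the moment curve. A proper flat spanned by earlier points meets this arc at most $d$ times. It therefore suffices to try $s^{O(1)}$ points on the arc.

Let $v_i=(p_i,1)$. Call an invertible matrix $G$ *good* if, for every unit vector $y$, at least $s/(2d+2)$ indices satisfy
$$(2d+2)(y\cdot Gv_i)^2\ge\|Gv_i\|^2. \tag{6}$$
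The matrix of Lemma 4 is good. Indeed, the indices violating (6) contribute at most $s/(2d+2)$ to the sum in that lemma, and every other index contributes at most one.

Construct a cylindrical algebraic decomposition of the space of pairs $(G,y)$ for the $s$ polynomials in (6), together with $\det G$ and $\|y\|^2-1$, projecting away the variables $y$ first. Goodness is constant on each cell of the induced decomposition of the space of matrices, and it can be read off from the sign vectors of the cells above. So by (F4), we find a good $G$ in $s^{O(1)}$ time.

Put $\omega_i=1/\|Gv_i\|$. After scaling, any nonzero affine function has the form $\ell(p)=y\cdot G(p,1)$ for a unit vector $y$. Then $\omega_i|\ell(p_i)|\le1$ for all $i$, and $\omega_i|\ell(p_i)|\ge(2d+2)^{-1/2}$ for at least $s/(2d+2)$ indices. This proves (4). ◻
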